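# Asynchronous Dual Coordinate Descent with Per-Thread Reshuffling and Adaptive Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—PASSCoDe trains ℓ2-regularized linear models by running dual coordinate descent on many threads without locks. Zhang and Hsieh showed that a damped version converges linearly for every bounded delay τ. Their theorem needs independent indices, reads that do not depend on the index drawn, a smooth dual objective, and a step size that is exponentially small once τ exceeds √n. The published implementation samples differently: each thread reshuffles its own block of the data. We prove linear convergence for this rule, with any fixed partition into equal blocks, and also for independent sampling. The scheduler may be an adversary that sees every drawn index and controls the interleaving and the partial reads, provided thread speeds have bounded ratio. The dual need not be smooth. A step size of order 1/min{τ, τΛ/n + log n} suffices, where Λ is the squared spectral norm of the normalized data matrix taken in absolute value. The term τΛ/n cannot be improved. With a line search after each pass, the speedup is linear for up to n^(1−ζ)/Λ threads, for every fixed ζ > 0.**

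***Keywords*—Coordinate descent, Asynchronous algorithm, Random reshuffling**

## I. Introduction

Linear SVMs, logistic regression and ridge regression are commonly trained by dual coordinate descent (*DCD*) [3], [4]. Its parallel version *PASSCoDe* [2] lets all threads update a shared primal vector without waiting. A thread may therefore read stale or half-written values, and the method can diverge.

Zhang and Hsieh [1] introduced two remedies. One is a step size γ, which gives *PASSCoDe-γ*. The other is a periodic check point with a line search, used in *PASSCoDe-fix*. Their main theorem states that *PASSCoDe-γ* converges linearly when γ is small enough.

That theorem has three limitations. Its step size decays exponentially with the delay. Its proof treats the vector read by an update as independent of that update's index, although the index determines which features are read and how long this takes. It also assumes independent sampling, whereas in the implementation of [2], on which [1] builds, each thread permutes a fixed block of the data. The global order of updates is then neither independent nor a uniform permutation, and it is partly chosen by the hardware.

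We address all three limitations:

- We prove linear convergence under per-thread reshuffling, a global random permutation, or independent sampling, against an adaptive scheduler. To our knowledge, this is the first linear speedup guarantee for asynchronous coordinate descent with reshuffling.
- The admissible step size is of order 1/min{τ, τΛ/n + log n}, and the dual objective needs no Lipschitz constant.
- We show that the term τΛ/n is necessary, and that the per-pass factor 1 − Θ(γμ) has the right order, where μ is the quadratic growth constant.

Section II reviews earlier work and Section III describes the model. Section IV states the results, Section V discusses their sharpness, and Section VI concludes. The main proofs are in the Appendix (Section VII).

## II. Related Work

**Asynchronous Coordinate Descent.** For composite objectives, Liu and Wright [5] obtained linear speedup for delays up to order $n^{1/4}$. Mania et al. [6] pointed out the independence assumptions hidden in such analyses. Cheung, Cole and Tao [7] removed these assumptions and reached overlap $O(\sqrt n\,L_{\max}/L_{\rm res})$, which is tight in terms of their Lipschitz parameters. Theirs is the closest result for sample-dependent schedules. For linear systems, delay bounds are known in terms of a row sum [8], [9] or the top eigenvalue [10], under independence assumptions on the schedule. All these results sample with replacement.

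**Random Permutations.** Serial coordinate descent with a fresh permutation in each pass is studied in [11]–[13]. A recent preprint [14] shows that it matches the worst-case order of independent sampling, in particular on all strongly convex quadratics. We claim no novelty for the serial case. Our subject is delayed reads, together with several permutations merged by an adversary.

**Borrowed Techniques.** The gain function below is the usual progress measure for proximal coordinate steps, as in [7]. We also use the Schur test, the regret inequality of online gradient descent [15], and comparison with an earlier iterate [16]. Regret bounds were applied to sampling without replacement by Shamir [17]. Our count of disjoint bad sets is in the spirit of [18]. That an error bound implies quadratic growth is known [19].

## III. Background

Given nonzero samples $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and convex losses $\ell_i$, the primal problem is to minimize $\frac12\|w\|^2+\sum_i\ell_i(w^Tx_i)$. The update of [1] is unchanged if we multiply the $i$-th dual variable by $\|x_i\|$ and normalize $x_i$. We therefore take $\|x_i\|=1$ and write the dual as

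$$D(\alpha)=\tfrac12\|w(\alpha)\|^2+\sum_i h_i(\alpha_i),\qquad w(\alpha)=\sum_i\alpha_ix_i. \tag{1}$$

Here $h_i$ is the rescaled function $\ell_i^*(-\,\cdot)$, which is proper, closed and convex. We assume that $D$ attains its minimum $D^*$ on a set $\mathcal S$.

### A. Damped Dual Coordinate Descent

For $\gamma\in(0,1]$, $a\in\operatorname{dom}h_i$ and $g\in\mathbb R$, define the *gain*

$$\phi_i(a,g)=\max_\delta\Big\{h_i(a)-h_i(a+\delta)-g\delta-\frac{\delta^2}{2\gamma}\Big\}. \tag{2}$$

An update of *PASSCoDe-γ* draws $i$, reads a vector $\hat w$, and computes the maximizer $\delta$ of (2) at $(\alpha_i,x_i^T\hat w)$. It adds $\delta$ to $\alpha_i$ and adds $\delta x_i$ to the shared vector, one atomic write per feature.

### B. Parallel Asynchronous Passes

A *pass* consists of $n$ updates, all of which finish before the next pass starts. This is the choice $N=n$ in [1]. We consider two sampling rules.

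- **Reshuffled.** The indices are split into $p$ arbitrary fixed blocks of size $m=n/p$. In each pass, every block is put in an independent uniformly random order, called its *queue*. A draw takes the next index of one queue. The case $p=1$ is a global permutation shared by all threads.
- **Independent.** Each draw is uniform on $[n]$. Here we set $p=1$ and $m=n$.

Number the draws $j=0,\dots,n-1$ as they occur, and let $i(j)$ be the index drawn. The draws are grouped into consecutive *rounds* $0,\dots,m-1$, and $r(j)$ is the round of draw $j$. Late rounds may be empty. For integers $1\le R\le m$ and $0\le L<m$ we assume:

- **(A1)** In each round, every queue that is not yet empty is drawn from at least once and at most $R$ times. Under independent sampling, $R=1$ and $r(j)=j$.
- **(A2)** An update drawn in round $r$ is complete before round $r+L+1$ starts.
- **(A3)** A scheduler decides which queue is used next, when a round ends, and when each read and write happens. It may use private randomness and everything drawn or computed so far. It cannot see future draws.

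Under independent sampling we also assume, as in [1], that updates of the same coordinate act on it in the order drawn.

The *delay* is $\tau=Rp(L+1)$. It bounds the number of draws during one update. For example, let each of $p$ threads work through its own block, with every update taking between $1/R$ and $1$ time units. Unit time intervals are then rounds, with $L=1$ and $\tau=2Rp$.

Let $\delta^j$ be the step of update $j$, and put

$$u_j=x_{i(j)},\qquad \alpha^j=\alpha^0+\sum_{t<j}\delta^t\mathbf e_{i(t)},\qquad w^j=w(\alpha^j).$$

Write $t\sim j$ if $t\ne j$ and $|r(t)-r(j)|\le L$. By (A2), update $j$ reads

$$\hat w^j=v^{r(j)}+\sum_{t\sim j}\delta^t\,\Xi_{jt}u_t,\qquad v^r:=w^0+\sum_{t:\,r(t)<r-L}\delta^tu_t, \tag{3}$$

where each $\Xi_{jt}$ is a diagonal 0/1 matrix. Thus an update may even see parts of updates drawn after it.

A *check point* replaces $\alpha^n$ by a point $\alpha^+$ whose objective is at most that of $\alpha^0+\beta(\alpha^n-\alpha^0)$ for each $\beta\in\{0,\frac12,1\}$. The exact line search of [1] qualifies. So does comparing the three values, at cost $O(n+d)$.

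### C. Known Convergence Properties of PASSCoDe-γ

The model of [1] uses independent sampling, with $\alpha^j$ and $\hat w^j$ fixed before $i(j)$ is drawn. Its constants refer to the original samples, scaled so that the largest norm is 1. They are $R_{\min}=\min_i\|x_i\|^2$ and $M=\max_{i,\Xi}\|\bar X\Xi x_i\|$. Here $\bar X$ is the row-normalized data matrix and $\Xi$ ranges over diagonal 0/1 matrices.

**Lemma 1** (Theorem 1 of [1], abridged). *Assume a global error bound and a finite smoothness constant $L_{\max}$ on the initial level set. Suppose that, for some $\rho$ with $\rho^{-1}<1-4/\sqrt n$,*

$$\gamma\le\frac{\sqrt n(1-\rho^{-1})-4}{4M\big(1+\sum_{t=1}^L\rho^{t/2}\big)},\qquad \Big(1+\frac{eLM\gamma}{\sqrt n}\Big)\frac{e^2L^2M^2\gamma^2}{n}\le\frac{R_{\min}}{2L_{\max}}\le1. \tag{4}$$

*Then, in the model of [1], PASSCoDe-γ converges linearly in expectation.*

The sum in (4) is at least $\frac14L^2\ln\rho$ and, for $L\ge1$, at least $e^{2L/\sqrt n}$. Hence (4) forces

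$$\gamma\le\frac{\sqrt n}{M}\min\{L^{-2},\,e^{-2L/\sqrt n}\}. \tag{5}$$

Our proofs do not use Lemma 1.

## IV. Proposed Analysis

### A. How large can the step size be?

Let $|x_i|$ be the entrywise absolute value of the normalized sample. Define

$$A_{ik}=|x_i|^T|x_k|,\qquad \Lambda=\|A\|\in[1,n],\qquad \nu=\frac{\tau\Lambda}{n},\qquad \lambda=\ln(8n).$$

Our step size condition is

$$\gamma\le\frac1{9K},\qquad K:=\min\Big\{2\tau,\ \frac{19\lambda}{\ln(1+\lambda/\nu)}\Big\}. \tag{6}$$

Since $\nu\ge1/n$, we have $K\ge2$, and so $\gamma\le1/18$. From $\ln(1+y)\ge2y/(2+y)$ and $\lambda\le4\ln n$ we get

$$K\le19\Big(\frac{\tau\Lambda}n+\frac\lambda2\Big),\qquad\text{and}\qquad K\le\frac{76}\zeta\ \text{ if }\ \tau\Lambda\le n^{1-\zeta}. \tag{7}$$

Define the realized gains and the interference by

$$G_j=\phi_{i(j)}\big(\alpha^j_{i(j)},u_j^T\hat w^j\big),\qquad G=E\sum_jG_j,\qquad b_j=\sum_{t\sim j}A_{i(j)i(t)}|\delta^t|.$$

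Expectations are over one pass from a fixed $\alpha^0\in\operatorname{dom}D$.

**Lemma 2.** *Under (A1)–(A3) and (6), for either sampling rule, $G<\infty$ and $\gamma E\|b\|^2\le G/8$.*

The difficulty lies at the end of a pass. There the scheduler knows which indices remain and can try to align the threads. We show that no strategy makes a prescribed arrangement of indices much more likely than it is under independent sampling. The lemma also accounts for the rare passes in which the iteration is unstable.

### B. How much progress does a pass make?

We assume quadratic growth on the level set, with a constant $\mu>0$:

$$D(\alpha)-D^*\ge\frac\mu2\operatorname{dist}(\alpha,\mathcal S)^2\quad\text{whenever } D(\alpha)\le D(\alpha^0). \tag{8}$$

The error bound assumed in [1], with constant $\kappa$, implies (8) with $\mu=\sqrt{R_{\min}}/(2\kappa)$; see Appendix C. For the squared hinge, logistic and square losses, $D$ is strongly convex, so (8) holds everywhere.

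**Theorem 1.** *Assume (A1)–(A3), (6) and (8), and put*

$$T_1=170R\Big(1+\frac1{\gamma\mu}\Big),\qquad T_2=T_1+640R\Big(1+\frac1\mu\Big)\log_2(2n).$$

*For either sampling rule, every partition and every scheduler, one pass of PASSCoDe-γ satisfies*

$$E[D(\alpha^n)]-D^*\le(1-1/T_2)\,\big(D(\alpha^0)-D^*\big). \tag{9}$$

*After a check point,*

$$E[D(\alpha^+)]-D^*\le(1-1/T_1)\,\big(D(\alpha^0)-D^*\big). \tag{10}$$

*Under independent sampling, (9) holds with $T_1$ in place of $T_2$.*

Check points never increase $D$, so (10) can be iterated under (8). The bound (9) can be iterated when quadratic growth holds on all of $\operatorname{dom}D$.

**Speedup.** Take $p$ threads with their own blocks, $R=O(1)$, $L=1$, $\gamma=1/(9K)$, and check points. By (7) and (10), the expected error falls by a factor $\varepsilon$ after

$$O\Big(\frac np\Big(1+\frac{\min\{p,\ p\Lambda/n+\log n\}}{\mu}\Big)\log\frac1\varepsilon\Big)$$

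updates per thread. If $p\le n^{1-\zeta}/\Lambda$ for a fixed $\zeta>0$, then $K=O(1)$. The count becomes the standard serial bound $O(n(1+1/\mu)\log(1/\varepsilon))$ divided by $p$.

**Comparison.** On every data set, (6) allows $\gamma=1/(18\tau)$, in contrast to the exponential decay in (5). We also dispense with $L_{\max}$, which is infinite for logistic regression started at $\alpha=0$.

For nonnegative unit-norm data, $\Lambda\le\sqrt n\,M$. The scale $n/\Lambda$ is then at least the overlap bound $\sqrt n/M$ of [7], and it can be larger by a factor of order $\sqrt n$. For instance, if $\Lambda=O(1)$, a constant step size is admissible up to delay $n^{1-\zeta}$. The corresponding limits are $n^{1/4}$ in [1] and $n^{1/2}$ in [7].

For small delays, especially with signed data, (4) can allow a larger step than (6). The next statement shows that those step sizes are not lost in the model of [1]. It adapts the short analysis in [7] for index-independent reads.

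**Proposition 1.** *In the model of [1], under (8), inequality (9) holds with $T_1$ in place of $T_2$ whenever $\gamma\le\min\{1,\sqrt{nR_{\min}}/(3LM)\}$.*

Since $L_{\max}\ge1$, the second condition in (4) alone puts any $\gamma\le1$ in this range.

**Unknown delay.** With check points, one may cycle through $\gamma=2^{-k}$ for $1\le k\le\lceil\log_2(18n^2)\rceil$, one value per pass. Since $\tau\le n^2$, one of these values lies in $[1/(18K),1/(9K)]$, and the other passes cannot increase $D$. This costs a factor $O(\log n)$ and needs no knowledge of $\tau$, $\Lambda$ or $\mu$.

## V. Sharpness of the Results

**Proposition 2.** *Let $R=1$, let $\tau=p(L+1)$ divide $n$, and let $2\le\Lambda\le n$. There is a ridge regression problem with this value of $\Lambda$, and a fixed schedule, on which reshuffled PASSCoDe-γ without check points diverges in expectation whenever $8n/(\tau\Lambda)\le\gamma\le1$.*

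*Proof.* Take $h_i(\alpha_i)=\alpha_i^2/2$ and $x_i=\sqrt a\,\mathbf e_0+\sqrt{1-a}\,\mathbf e_i$, where $a=(\Lambda-1)/(n-1)$. Split the pass into groups of $L+1$ rounds. Within each group, perform all reads before all writes.

Put $\gamma'=\gamma/(1+\gamma)$ and start from $\alpha^0=\mathbf 1$. If $S=\sum_i\alpha_i$ at the start of a group, every step in that group equals $-\gamma'(aS+2-a)$. The pass therefore ends with

$$S'=-c+q(n+c),\qquad c=\frac{2-a}a,\qquad q=(1-\gamma'\tau a)^{n/\tau}.$$

The hypothesis gives $\gamma'\tau a>2$, so $|q|>1$ and $|S'|>n$. Each index falls in a uniformly random group, hence $E\alpha^n=(S'/n)\mathbf 1$.

Passes are independent random linear maps, so the mean iterate after $k$ passes is $(S'/n)^k\mathbf 1$. Since $D(\alpha)\ge\|\alpha\|^2/2$, Jensen's inequality gives divergence. ∎

So (6) has the best possible order when $\tau\Lambda\ge n\log n$.

The dependence on $\gamma\mu$ in (9) is also unavoidable. Consider reshuffled ridge regression under (6). Let $\mu$ be the least eigenvalue of the Hessian, and let $\alpha^0-\alpha^*$ be a corresponding eigenvector. Write $Z=E[D(\alpha^0)-D(\alpha^n)]$. Convexity and (16) below give

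$$Z\le\|\nabla D(\alpha^0)\|\,(E\|\delta\|^2)^{1/2}\le\|\nabla D(\alpha^0)\|\,(4\gamma Z)^{1/2}.$$

Hence $Z\le8\gamma\mu\,(D(\alpha^0)-D^*)$.

## VI. Conclusions

Damped asynchronous dual coordinate descent converges linearly under the sampling rule of its implementation, even against an adaptive scheduler. The inverse step size has the optimal worst-case order, up to an additive $\log n$.

We do not know whether that logarithm, or the one in $T_2$, can be removed. We have not optimized the constants or the dependence on $R$. Our guarantees are per pass rather than per update. They do not cover shrinking, or the particular rule by which [1] halves $\gamma$.

## VII. Appendix

We use the following notation.

- $\mathcal F_r$ is the history at the start of round $r$, including the scheduler's randomness. By (A2), $v^r$ is $\mathcal F_r$-measurable. By (A3), given $\mathcal F_r$, the unused parts of the queues are in independent uniform orders.
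- $H(\alpha)=\sum_ih_i(\alpha_i)$ and $\Delta_0=D(\alpha^0)-D^*$.
- $\Psi(\alpha)=\sum_i\phi_i(\alpha_i,x_i^Tw(\alpha))$.
- $e_j=u_j^T(\hat w^j-w^j)$ and $Q_j=2G_j+\gamma b_j^2$.
- $B$ is the symmetric matrix with $B_{jt}=A_{i(j)i(t)}$ if $t\sim j$, and $B_{jt}=0$ otherwise. Thus $b=B|\delta|$ and $\|B\|\le n$.

By (3), both $|e_j|$ and $|u_j^T(\hat w^j-v^{r(j)})|$ are at most $b_j$.

**Proposition 3.** *If $\delta$ attains $\phi_i(a,g)$, then $\phi_i(a,g)\ge\delta^2/(2\gamma)$, and for every $g'$,*

$$\phi_i(a,g)-\delta(g'-g)\ \le\ \phi_i(a,g')\ \le\ 2\phi_i(a,g)+\gamma(g'-g)^2. \tag{11}$$

*Proof.* By strong concavity, the objective in (2) at $\delta'$ is at most $\phi_i(a,g)-(\delta'-\delta)^2/(2\gamma)$. Taking $\delta'=0$ gives the first claim.

Subtracting $(g'-g)\delta'$ and maximizing over $\delta'$ gives

$$\phi_i(a,g')\le\phi_i(a,g)-\delta(g'-g)+\tfrac\gamma2(g'-g)^2.$$

Young's inequality and the first claim then give the upper bound. For the lower bound, use $\delta$ as a trial step at $g'$. ∎

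Expanding (1) and using (2) gives

$$D(\alpha^j)-D(\alpha^{j+1})=G_j+e_j\delta^j+\tfrac12(\gamma^{-1}-1)(\delta^j)^2. \tag{12}$$

For $\alpha,\alpha'\in\operatorname{dom}D$ and any $v$,

$$H(\alpha)-H(\alpha')+v^T\big(w(\alpha)-w(\alpha')\big)\ge D(\alpha)-D(\alpha')-\tfrac12\|v-w(\alpha)\|^2, \tag{13}$$

because the two sides differ by $\frac12\|v-w(\alpha')\|^2$.

Now use the trial steps $\theta(\alpha'_i-\alpha_i)$ in (2), with $\theta\in[0,1]$. Convexity of $h_i$ and (13) at $v=w(\alpha)$ give

$$\Psi(\alpha)\ge\theta\big(D(\alpha)-D(\alpha')\big)-\frac{\theta^2}{2\gamma}\|\alpha'-\alpha\|^2. \tag{14}$$

### A. Proof of Lemma 2

**Step 1: Bounded Schur weights.** Taking a Perron vector on each irreducible block of $A$ gives $\pi>0$ with $A\pi\le\Lambda\pi$. Define

$$\omega_{ik}=\max\big\{A_{ik}^2,\ \min\{1,\,A_{ik}\pi_k/\pi_i\}\big\}\in[0,1].$$

The matrix $A$ is positive semidefinite with unit diagonal, so $\sum_kA_{ik}^2\le\Lambda$. Hence $\sum_k\omega_{ik}\le2\Lambda$.

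We also have $\omega_{ik}\omega_{ki}\ge A_{ik}^2$. If neither minimum is truncated at 1, the two minima have this product. Otherwise one weight equals 1 and the other is at least $A_{ik}^2$.

By the arithmetic–geometric mean inequality, every vector $z$ supported on a set $T$ of updates satisfies

$$|z^TBz|\le\sum_{j\in T}z_j^2\sum_{t\in T,\ t\sim j}\omega_{i(j)i(t)}. \tag{15}$$

Call a set $S$ of updates *heavy, with label $(i,r)$*, if all its updates lie within $L$ rounds of round $r$ and $\sum_{t\in S}\omega_{i,i(t)}>K$. Let $J$ be the largest number of pairwise disjoint heavy sets. By (15), $\|B\|\le K$ when $J=0$.

**Step 2: The scheduler cannot concentrate indices.** A *slot* $(r,k,a)$, with $1\le a\le R$, denotes the $a$-th draw from queue $k$ in round $r$. A *placement* is a slot together with an index of its block. It *occurs* if that draw takes place and returns that index.

We claim that any $N$ distinct placements all occur with probability at most $(e/m)^N$.

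We may assume that their slots are distinct. The claim is then immediate for independent sampling. Under reshuffling we may also assume that their indices are distinct, with $N_k$ of them in block $k$.

Condition on the scheduler's randomness and on the relative order of the unnamed indices in each queue. There remain $\prod_k m!/(m-N_k)!$ equally likely ways to insert the named indices.

At most one of these makes all the placements occur. Indeed, by (A3) the history determines the next slot. A named slot must receive its named index, and any other slot must receive the next unnamed index of its queue. By induction, every draw is determined.

The claim follows from $m!/(m-N_k)!\ge(m!)^{N_k/m}\ge(m/e)^{N_k}$.

**Step 3: $\Pr(J\ge k)\le(8n)^{-6k}$ for $k\ge1$.** Any $2L+1$ rounds contain at most $2\tau$ updates. So $J=0$ if $K=2\tau$.

Otherwise put $y=\lambda/\nu$, so that $(1+y)^K=e^{19\lambda}$. Since $(1+y)^\omega\le1+y\omega$ for $\omega\in[0,1]$, a heavy set $S$ with label $(i,r)$ satisfies

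$$e^{19\lambda}\le\prod_{t\in S}\big(1+y\,\omega_{i,i(t)}\big)=\sum_{T\subseteq S}\prod_{t\in T}y\,\omega_{i,i(t)}.$$

Fix labels $(i_1,r_1),\dots,(i_k,r_k)$. Consider tuples $(S_1,\dots,S_k)$ of pairwise disjoint sets of placements, with $S_l$ within $L$ rounds of $r_l$. Give a placement of index $i$ in $S_l$ the weight $y\,\omega_{i_l,i}$, and give the tuple the product of these weights.

Let $Z$ be the total weight of the tuples whose placements all occur. If disjoint heavy sets with the given labels exist, then $Z\ge e^{19\lambda k}$.

Apply Step 2 to each tuple and then drop disjointness. Each index has at most $R(2L+1)$ placements near a given round, and $R(2L+1)/m\le2\tau/n$. Therefore

$$EZ\le\exp\Big(k\cdot\frac{ey}{m}\cdot R(2L+1)\cdot2\Lambda\Big)\le e^{4e\lambda k}.$$

There are at most $n^{2k}$ choices of labels, and $19-4e>8$. Markov's inequality and a union bound give

$$\Pr(J\ge k)\le\big(n^2(8n)^{-8}\big)^k\le(8n)^{-6k}.$$

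**Step 4: A bound for every execution.** We show that

$$\|\delta\|^2\le32n\gamma\Psi(\alpha^0)\,(128n^2)^J.$$

List the updates in the order in which their steps are computed, and let $S$ be a prefix of this list. If $j\in S$, then $S$ contains every update that $j$ sees in whole or in part, and every earlier update of the same coordinate.

Let $\delta_S$ equal $\delta$ on $S$ and zero elsewhere, and let $\alpha_S$ result from applying these steps to $\alpha^0$. Then (12) applies to this restricted sequence, with read errors bounded by $B|\delta_S|$. Hence

$$D(\alpha^0)-D(\alpha_S)\ge\frac{\|\delta_S\|^2}{2\gamma}-|\delta_S|^TB|\delta_S|.$$

On the other hand, $\|\alpha_S-\alpha^0\|^2\le n\|\delta_S\|^2$. So (14) with $\theta=1/(4n)$ bounds the left side by $4n\Psi(\alpha^0)+\|\delta_S\|^2/(8\gamma)$. Therefore

$$\tfrac38\|\delta_S\|^2\le4n\gamma\Psi(\alpha^0)+\gamma|\delta_S|^TB|\delta_S|.$$

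Cut the list into segments, ending a segment as soon as it contains a heavy set. There are at most $J+1$ segments. A segment without its last element contains no heavy set. So by (15), the restriction of $B$ to a segment has norm at most $K+1\le1/(6\gamma)$.

Let $z_l$ be the norm of $\delta$ on the first $l$ segments, with $z_0=0$. Separating the last segment from the earlier ones gives

$$\tfrac38z_l^2\le4n\gamma\Psi(\alpha^0)+\tfrac16z_l^2+2nz_{l-1}z_l.$$

Since $2nz_{l-1}z_l\le z_l^2/12+12n^2z_{l-1}^2$, we obtain

$$z_l^2\le32n\gamma\Psi(\alpha^0)+96n^2z_{l-1}^2.$$

Induction on $l$ proves the bound. As $J\le n$, the vectors $\delta$ and $b$ are bounded. By (12) and $D\ge D^*$, so is $\sum_jG_j$.

**Step 5: Conclusion.** When $J=0$, Proposition 3 gives

$$\gamma\|b\|^2\le2\gamma^2K^2\sum_jG_j\le\frac2{81}\sum_jG_j.$$

By Steps 3 and 4,

$$\gamma E\big[\|b\|^2\mathbf 1_{J\ge1}\big]\le32n^3\Psi(\alpha^0)\sum_{k\ge1}\Big(\frac{128n^2}{(8n)^6}\Big)^k\le\frac{\Psi(\alpha^0)}{32n}.$$

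The first draw from each block is uniform on that block and occurs in round 0, where $v^0=w^0$. So (11) gives

$$\Psi(\alpha^0)\le m\,E\sum_jQ_j\le n\big(2G+\gamma E\|b\|^2\big).$$

Combining the three bounds yields $\frac{31}{32}\gamma E\|b\|^2\le(\frac2{81}+\frac1{16})G$, which implies the lemma. ∎

### B. Proof of Theorem 1

Lemma 2, Proposition 3, the Cauchy–Schwarz inequality and (12) give

$$E\|\delta\|^2\le2\gamma G,\qquad E\sum_j|\delta^j|b_j\le\frac G2,\qquad E\sum_jQ_j\le3G,\qquad E[D(\alpha^0)-D(\alpha^n)]\ge\frac G2. \tag{16}$$

It remains to bound $\Delta_0$ in terms of the progress. Steps 1–4 treat reshuffling. There each coordinate is updated once, so we write $\phi_i(g)=\phi_i(\alpha_i^0,g)$. Put $V=E\|w^n-w^0\|^2$.

**Step 1: The gain of the unused indices.** Let $U_{r,k}$ be the unused part of block $k$ at the start of round $r$, and define

$$\psi_r=E\sum_{k:\,U_{r,k}\ne\emptyset}\frac1{|U_{r,k}|}\sum_{i\in U_{r,k}}\phi_i(x_i^Tv^r).$$

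Given $\mathcal F_r$, the head of a nonempty queue is uniform on $U_{r,k}$. By (A1) it is drawn in round $r$, say as update $j$. By (11), $\phi_{i(j)}(u_j^Tv^r)\le Q_j$. Hence

$$\sum_{r=0}^{m-1}\psi_r\le3G. \tag{17}$$

**Step 2: Movement of the primal vector.** For every integer $t$ let

$$W^t=w^0+\sum_{r(j)<t}\delta^ju_j,$$

so that $v^s=W^{s-L}$ and $W^m=w^n$. Put

$$c_r=E\sum_{r(j)=r}\big((\delta^j)^2+2|\delta^j|b_j\big).$$

By (16), $\sum_rc_r\le2G$. We claim that for $0\le s<m$ and $s-L\le t\le m$,

$$E\|W^t-v^s\|^2\le2\min\{R(t-s)_+,\,m\}\,\psi_s+\sum_{r=s-L}^{t-1}c_r. \tag{18}$$

To see this, sum the identity

$$\|w^{j+1}-v^s\|^2-\|w^j-v^s\|^2=(\delta^j)^2+2\delta^ju_j^T(w^j-v^s)$$

over the updates of rounds $s-L,\dots,t-1$.

If $r(j)<s$, then $w^j-v^s$ consists of updates $j'\sim j$. So $|u_j^T(w^j-v^s)|\le b_j$.

If $r(j)\ge s$, the lower bound in (11) and $G_j\ge0$ give

$$\delta^ju_j^T(w^j-v^s)\le\phi_{i(j)}(u_j^Tv^s)+|\delta^j|b_j.$$

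The updates of this second kind use only the next $\min\{R(t-s)_+,|U_{s,k}|\}$ entries of queue $k$. Given $\mathcal F_s$, each such entry is uniform on $U_{s,k}$. Since $\phi_i\ge0$, (18) follows.

We now chain (18) over dyadic scales. Let $q=\lfloor\log_2m\rfloor$, $s_0=0$ and $s_{q+1}=m+L$. For $1\le l\le q$, let $s_l$ minimize $\psi_r$ over $2^{l-1}\le r<2^l$. Apply (18) with $s=s_l$ and $t=s_{l+1}-L$.

For $l=0$ we have $(t-s)_+\le1$. For $l\ge1$ we have $(t-s)_+\le3\cdot2^{l-1}$, and so

$$(t-s)_+\,\psi_{s_l}\le3\sum_{2^{l-1}\le r<2^l}\psi_r.$$

The ranges of the sums of $c_r$ are disjoint. By (17), the expected squared norms of the $q+1$ increments total at most $18RG+2G$. These increments add up to $w^n-w^0$, so Cauchy–Schwarz gives

$$V\le20RG\log_2(2n). \tag{19}$$

**Step 3: An early round controls the optimality gap.** By (17), some fixed round $s\le m/(2R)$ has $m\psi_s\le6RG$. By (18) with $t=m$, we have $E\|w^n-v^s\|^2\le14RG$. Hence

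$$V_s:=E\|v^s-w^0\|^2\le28RG+2V. \tag{20}$$

Before round $s$, at most $\lfloor m/2\rfloor$ entries of each queue have been drawn. Let $\iota_k$ be the last entry of queue $k$. It is uniform on its block, and given $\mathcal F_s$ it is uniform on $U_{s,k}$. Thus

$$\psi_s=E\sum_k\phi_{\iota_k}(x_{\iota_k}^Tv^s).$$

Let $\alpha^*$ be the projection of $\alpha^0$ onto $\mathcal S$. For $\theta\in(0,1]$ put

$$z=\theta(\alpha^*-\alpha^0),\qquad Y=\sum_kz_{\iota_k}x_{\iota_k}.$$

Using $z_i$ as a trial step in (2), and convexity of $h_i$, we get

$$m\psi_s\ge\theta\big(H(\alpha^0)-H(\alpha^*)\big)-\frac{\|z\|^2}{2\gamma}-m\,E[Y^Tv^s]. \tag{21}$$

Let $\mathcal G$ be generated by the scheduler's randomness and the first $\lfloor m/2\rfloor$ entries of every queue. Then $\mathcal F_s\subseteq\mathcal G$.

The vector $E[Y\mid\mathcal G]$ is a sum of independent terms, one per block. Each term is the mean of $z_ix_i$ over a uniform $\lceil m/2\rceil$-subset of that block. Its variance is at most $2m^{-2}\sum z_i^2$, with the sum taken over the block. By conditional Jensen,

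$$E\big\|E[Y\mid\mathcal F_s]-EY\big\|^2\le2\|z\|^2/m^2.$$

Now $v^s$ is $\mathcal F_s$-measurable and $mEY=\theta(w(\alpha^*)-w^0)$. Cauchy–Schwarz and Young's inequality give

$$\begin{aligned}m\,E[Y^Tv^s]&\le\theta\big(w(\alpha^*)-w^0\big)^TEv^s+\|z\|\sqrt{2V_s}\\&\le\theta\big(w(\alpha^*)-w^0\big)^TEv^s+\frac{\|z\|^2}{2\gamma}+\gamma V_s.\end{aligned}$$

Insert this into (21) and apply (13) with $v=Ev^s$, noting that $\|Ev^s-w^0\|^2\le V_s$. After dividing by $\theta$,

$$\Delta_0\le\frac{6RG}\theta+\frac\theta\gamma\|\alpha^*-\alpha^0\|^2+\Big(\frac12+\frac\gamma\theta\Big)V_s.$$

Choose $\theta=\min\{1,\gamma\mu/4\}$. By (8), the middle term is at most $\Delta_0/2$. With (20) and $\gamma\le1/18$, we obtain

$$\begin{aligned}\Delta_0&\le12RG\Big(1+\frac4{\gamma\mu}\Big)+2\Big(1+\frac4\mu\Big)(28RG+2V)\\&\le68RG\Big(1+\frac1{\gamma\mu}\Big)+\Big(4+\frac{16}\mu\Big)V.\end{aligned} \tag{22}$$

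**Step 4: The two rates.** By (22), (19) and (16),

$$\Delta_0\le T_2\,E[D(\alpha^0)-D(\alpha^n)].$$

This is (9).

For the check point, the form (1) gives

$$D\Big(\frac{\alpha^0+\alpha^n}2\Big)\le\frac{D(\alpha^0)+D(\alpha^n)}2-\frac18\|w^n-w^0\|^2.$$

Together with (16), this shows that $E[D(\alpha^0)-D(\alpha^+)]\ge\max\{G/2,\,V/8\}$. By (22),

$$\Delta_0\le\Big[136R\Big(1+\frac1{\gamma\mu}\Big)+32+\frac{128}\mu\Big]E[D(\alpha^0)-D(\alpha^+)].$$

The bracket is at most $T_1$, because $\gamma\le1/18$. This proves (10).

**Step 5: Independent sampling.** By (16), some fixed $j$ has $EQ_j\le3G/n$. Let $s=\max\{j-L,0\}$ and $I=\{i(t):s\le t<j\}$. Both $\alpha^s$ and $I$ are $\mathcal F_j$-measurable. We bound the terms of $\Psi(\alpha^s)$ in two groups.

For $i\notin I$ we have $\alpha_i^j=\alpha_i^s$. By (11), these terms sum to at most $nE[Q_j\mid\mathcal F_j]$.

For $i\in I$, let $t\ge s$ be first with $i(t)=i$. Then $\alpha^t_i=\alpha^s_i$, and $|u_t^T(\hat w^t-w^s)|\le b_t$ by (3). So this term is at most $Q_t$.

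Altogether, $E\Psi(\alpha^s)\le6G$.

Put $\theta=\min\{1,\gamma\mu/2\}$. We claim that every $\alpha\in\operatorname{dom}D$, with gap $\Delta=D(\alpha)-D^*$, satisfies

$$\Psi(\alpha)\ge\frac\theta2\min\{\Delta,\Delta_0\}. \tag{23}$$

Let $\alpha'$ be the projection of $\alpha$ onto $\mathcal S$. If $\Delta\le\Delta_0$, then (23) follows from (14) and (8).

Otherwise, the point $\alpha'+(\Delta_0/\Delta)(\alpha-\alpha')$ lies in the level set by convexity, and it has the same projection. So (8) gives $(\Delta_0/\Delta)^2\|\alpha-\alpha'\|^2\le2\Delta_0/\mu$. Now (14), with $\theta\Delta_0/\Delta$ in place of $\theta$, gives (23).

By (12) and (16), $E(D(\alpha^0)-D(\alpha^s))_+\le3G$. Applying (23) at $\alpha^s$ therefore gives

$$\Delta_0\le3G+\frac{12G}\theta\le24\Big(1+\frac1{\gamma\mu}\Big)G. \tag{24}$$

With (16), this proves (9) with $T_1$. Since $D(\alpha^+)\le D(\alpha^n)$, it also proves (10). ∎

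### C. Relation to the Assumptions of [1]

**The error bound implies (8).** Let $T_i(\alpha)$ minimize $D$ along coordinate $i$. The error bound of [1], [2] states that $\operatorname{dist}(\alpha,\mathcal S)\le\kappa\|T(\alpha)-\alpha\|$ on the level set, in the original variables. In normalized variables it holds with $\kappa'=\kappa/\sqrt{R_{\min}}$.

Since $D$ is 1-strongly convex along each coordinate, $\|T(\alpha)-\alpha\|\le\|g\|$ for every $g\in\partial D(\alpha)$.

Given $\alpha$ in the level set, let $\alpha'$ minimize $D+\|\cdot-\alpha\|^2/(2\kappa')$. Then $(\alpha-\alpha')/\kappa'\in\partial D(\alpha')$. Consequently

$$D(\alpha)-D(\alpha')\ge\|\alpha-\alpha'\|^2/\kappa',\qquad \operatorname{dist}(\alpha',\mathcal S)\le\|\alpha-\alpha'\|.$$

Thus $\operatorname{dist}(\alpha,\mathcal S)\le2\|\alpha-\alpha'\|$, and (8) holds with $\mu=1/(2\kappa')$.

**Proof of Proposition 1.** Here $i(j)$ is independent of $\hat w^j-w^j$. By the definition of $M$,

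$$Ee_j^2\le\frac{LM^2}{nR_{\min}}\sum_{j-L\le t<j}E(\delta^t)^2.$$

Summing over $j$ gives $E\|e\|^2\le E\|\delta\|^2/(9\gamma^2)$. Since $E\|\delta\|^2\le2\gamma G$, it follows that

$$\gamma E\|e\|^2\le\tfrac29G,\qquad E\sum_j|e_j\delta^j|\le\tfrac23G.$$

By (12), the pass decreases $D$ by at least $G/3$ in expectation, and $E(D(\alpha^0)-D(\alpha^j))_+\le3G$ for every $j$.

By (11), $E\Psi(\alpha^j)\le nE[2G_j+\gamma e_j^2]$, and the right side is at most $3G$ for some $j$. So (23) again gives (24). Hence

$$\Delta_0\le72\Big(1+\frac1{\gamma\mu}\Big)E[D(\alpha^0)-D(\alpha^n)]\le T_1\,E[D(\alpha^0)-D(\alpha^n)].\qquad∎$$
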